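# A gap-independent bound for preconditioned subspace iteration from random subspaces with bounded Ritz values

Claude

*Autonomous unpublished manuscript*

We study the preconditioned subspace iteration of Bramble, Knyazev and Pasciak for the $s$ smallest eigenvalues of a symmetric positive definite operator $A$ in dimension $N$. The initial subspace is random, with Ritz values at most an arbitrary number $\Lambda$, and no noise is added afterwards. The preconditioner $B$ is scaled so that the spectrum of $BA$ lies in $[\alpha,\beta]\subset(0,1)$. We prove that, with high probability, the relative eigenvalue errors summed over all steps are at most a constant times a logarithm of $N$ and of the conditioning of the initial distribution. The constant depends only on $s$, $\alpha$, $\beta$, $\Lambda/\lambda_1$ and the number of distinct eigenvalues up to $2\Lambda$. It depends on no eigenvalue gap. For $\beta<2$, the same bound holds if the initial eigenvalue errors are below a threshold that is also independent of the gaps.

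## 1. Introduction.

Let $A$ be a symmetric positive definite operator on a real $N$-dimensional space $V$ with inner product $(\cdot,\cdot)$. Its eigenvalues, repeated according to multiplicity, are $\lambda_1\le\dots\le\lambda_N$. The eigenvectors $v_i$ are taken orthonormal in $(v,w)_A=(Av,w)$. We seek the first $s<N$ eigenpairs, using a symmetric preconditioner $B$ with

$$\alpha(Av,v)\le (BAv,Av)\le\beta(Av,v)\quad\text{for all }v\in V,\qquad 0<\alpha\le\beta<2. \tag{1.1}$$

Put $\gamma=\max(1-\alpha,\beta-1)<1$.

Bramble, Knyazev and Pasciak [3] analyzed the iteration which applies one preconditioned correction to each Ritz vector of the current subspace. For simple eigenvalues they obtained convergence factors approaching

$$\delta_i=\gamma+(1-\gamma)\lambda_i/\lambda_{s+1}. \tag{1.2}$$

Their theorem needs a very accurate initial subspace, and the required accuracy deteriorates with the gaps among the first $s+1$ eigenvalues. Their experiments suggested that both restrictions are unnecessary. Random subspaces worked well, and clustering made little difference.

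Later work removed much of the dependence on gaps. Neymeyr [11] and Knyazev and Neymeyr [7] gave sharp one-step estimates for a Ritz value lying between two consecutive eigenvalues. Ovtchinnikov [12] and Zhou and Neymeyr [15] proved cluster robust estimates. These results do not bound the time which the iteration spends near a wrong invariant subspace. Alimisis, Kressner, Shao and Vandereycken [1] proved convergence of a single-vector variant under an angle condition on the starting vector, with the angle determined by the preconditioner. The block method without a preconditioner is treated in [2].

The wrong invariant subspaces are saddle points. Gradient methods avoid strict saddle points almost surely under general conditions [8], but they may need exponential time to do so [4]. The usual remedy is to add noise during the iteration [6].

We give a global bound for the unmodified block iteration. If the spectrum of $BA$ lies in $(0,1)$, the accuracy hypothesis of [3] can be replaced by randomness of the initial subspace and an arbitrary upper bound $\Lambda$ for its Ritz values. The eigenvalue errors after $n$ steps are then $O(L/n)$, where $L$ is the logarithm defined in (2.3). This holds even if $\lambda_s=\lambda_{s+1}$. If $g=1-\lambda_s/\lambda_{s+1}>0$, the factors (1.2) apply after $O(g^{-1}(L+\log g^{-1}))$ steps.

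The implied constants depend on $s,\alpha,\beta,\Lambda/\lambda_1$ and the number of distinct eigenvalues up to $2\Lambda$. They do not depend on how these eigenvalues are spaced. For finite element discretizations of elliptic problems in two or three dimensions, the constants are independent of the mesh when the preconditioner is uniform and is applied twice to Gaussian starting vectors.

The proof compares two estimates for the derivative of the $n$th subspace with respect to the initial data. A long stay near a wrong invariant subspace makes this derivative exponentially large in the accumulated eigenvalue error. On the other hand, the iteration stretches curves only subexponentially in that quantity, so a large derivative is unlikely. The second estimate adapts Yomdin's reparametrization method [14].

Section 2 states the results. Section 3 contains the deterministic estimates, and Section 4 the probabilistic argument. Section 5 gives examples, including one which shows that the logarithm is needed.

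## 2. The algorithm and the main results.

Given a subspace $V^n$ of dimension $s$, let $v_i^n$ be its Ritz vectors for $A$, with Ritz values $\lambda_1^n\le\dots\le\lambda_s^n$. The iteration of [3] is

$$V^{n+1}=\operatorname{span}\{\,v_i^n-B(Av_i^n-\lambda_i^nv_i^n):\ i=1,\dots,s\,\}. \tag{2.1}$$

We measure its error by

$$E_n=\sum_{i=1}^s\Big(\frac{\lambda_i^n}{\lambda_i}-1\Big).$$

Let $\Omega$ be an $N\times s$ matrix with independent entries, each having density at most one and second moment at most one. Standard Gaussian entries and entries uniform in $[0,1]$ both qualify. We start from

$$V^0=\operatorname{range}(\bar X+Z\Omega), \tag{2.2}$$

where $\bar X:\mathbb R^s\to V$ is any fixed linear map, possibly zero, and $Z:\mathbb R^N\to V$ is fixed and invertible. For $0<p<1$, set

$$\chi=(\|\bar X\|+\|Z\|)\,\|Z^{-1}\|,\qquad L=\log(N\chi/p). \tag{2.3}$$

These operator norms use $\|\cdot\|_A$ on $V$.

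**Theorem 2.1.** *Assume (1.1). Let $\Lambda\ge\lambda_s$, and suppose that $A$ has at most $K$ distinct eigenvalues in $(0,2\Lambda]$. There are positive constants $C$ and $c$, depending only on*

$$s,\quad\alpha,\quad\beta,\quad\Lambda/\lambda_1,\quad K, \tag{2.4}$$

*such that the following holds with probability at least $1-p$ for the start (2.2). If $\lambda_s^0\le\Lambda$, and if either*

*(a) $\beta<1$, or*

*(b) $E_0\le c$,*

*then*

$$\sum_{n=0}^\infty E_n\le CL,\qquad\text{and}\qquad E_n\le\frac{CL}{n+1}\quad\text{for all }n\ge0. \tag{2.5}$$

**Corollary 2.1.** *Under the hypotheses on $A$ and $B$ in Theorem 2.1, suppose that $g=1-\lambda_s/\lambda_{s+1}>0$. Whenever $\lambda_s^0\le\Lambda$ and (2.5) holds, there is an index*

$$n_0\le C'g^{-1}\big(L+\log g^{-1}\big),$$

*with $C'$ depending only on (2.4), such that for $n\ge n_0$ and $i=1,\dots,s$,*

$$\min_{v\in V^n}\|v_i-v\|_A\le\delta_i^{\,n-n_0},\qquad 0\le\frac{\lambda_i^n}{\lambda_i}-1\le\delta_i^{\,2(n-n_0)}. \tag{2.6}$$

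*Remark 2.1.* Condition (a) concerns only the scaling of $B$, and the ratio $\beta/\alpha$ may be arbitrarily large. Any preconditioner satisfying (1.1) satisfies (a) after multiplication by $1/2$. Condition (b) allows the full range of scalings in [3]. Since $c$ does not depend on $g$, the region $E_0\le c$ may contain wrong invariant subspaces.

*Remark 2.2.* The theorem does not cover every aspect of the experiments in [3]. We do not obtain a global bound for $1\le\beta<2$. For unsmoothed random entries one may take $\Lambda=\lambda_N$, but the constant then depends on the mesh. We also make no claim about the growth of $C$ with the parameters (2.4), and one step of the proof uses compactness.

## 3. Properties of the iteration.

In Sections 3 and 4, positive constants $c,C$ and the constants in $O(\cdot)$ depend only on (2.4). We identify $V$ with $\mathbb R^N$ by an $A$-orthonormal basis. The symbol $|\cdot|$ denotes the Euclidean or Frobenius norm, and $\|\cdot\|$ the operator norm. For a symmetric operator $S$ we write $S[y]=y\cdot Sy$. Standard eigenvalue inequalities are used as in [5].

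The matrices

$$T=\lambda_1A^{-1},\qquad M=BA$$

are symmetric. The eigenvalues of $T$ are $\mu_i=\lambda_1/\lambda_i\in(0,1]$, and those of $M$ lie in $[\alpha,\beta]$. For an $s$-dimensional subspace with orthonormal basis $X$, put

$$\Theta=X^TTX,\qquad W=TX-X\Theta,\qquad w=|W|,\qquad f=\sum_{i=1}^s(\mu_i-\theta_i),$$

where $\theta_1\ge\dots\ge\theta_s$ are the eigenvalues of $\Theta$. Let $\theta_*=\lambda_1/\Lambda$, and let $\mathcal R$ be the set of subspaces with $\theta_s\ge\theta_*$.

We write $f_n,w_n$ for the values at $V^n$, and define

$$R_n=\sum_{k<n}f_k .$$

At $V^n$ we have $\theta_i=\lambda_1/\lambda_i^n$. Thus $f_n\le E_n\le f_n/\theta_*$ if $V^n\in\mathcal R$.

The step (2.1) is the map $F$ on subspaces induced by

$$\Phi(Y)=(I-M)Y+MTY\,\Gamma(Y),\qquad \Gamma(Y)=(Y^TTY)^{-1}Y^TY. \tag{3.1}$$

Indeed, $\Phi(Ya)=\Phi(Y)a$ for invertible $s\times s$ matrices $a$, and $\Phi(X)=X+MW\Theta^{-1}$. Since $X^TW=0$,

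$$X^TM^{-1}(X+tMW\Theta^{-1})=X^TM^{-1}X. \tag{3.2}$$

Hence the segment from $X$ to $\Phi(X)$ consists of matrices of full rank. On $\mathcal R$ their singular values lie in $[c,C]$.

We identify a subspace with its projector $P=Y(Y^TY)^{-1}Y^T$ and measure distances by $|P-P'|$. The same formulas, with the transpose and no conjugation, define complex subspaces and extend $F$ to them. By (3.1) and (3.2), $F$ is holomorphic and bounded on a complex neighborhood of $\mathcal R$ of fixed radius. On $\mathcal R$, one step moves the subspace by at most $Cw$.

The first lemma uses the reduction to single vectors which is familiar from [7], [11].

**Lemma 3.1.** *Let $c_0=\theta_*(1-\gamma^2)/4$. After one step from a subspace in $\mathcal R$, the ordered Ritz values of $T$ are at least the ordered eigenvalues of $\Theta+c_0W^TW$. In particular, $F(\mathcal R)\subset\mathcal R$ and*

$$f_n-f_{n+1}\ge c_0w_n^2 \qquad\text{if }V^n\in\mathcal R. \tag{3.3}$$

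*Every matrix on the segment from $X$ to $\Phi(X)$ has its range in $\mathcal R$.*

*Proof.* Let $x=Xa$ with $|a|=1$, and put $\mu=T[x]$ and $r=Tx-\mu x$. Then $Wa=(I-P)r$, so $|Wa|\le|r|$. The vector $x'=\Phi(X)\Theta a$ equals $\mu x+r-e$, where $e=(I-M)Wa$. Since $T\ge0$,

$$(T-\mu)[x']\ge\mu\big(2r\cdot(r-e)-|r-e|^2\big)=\mu(|r|^2-|e|^2)\ge\theta_*(1-\gamma^2)|Wa|^2.$$

Also $|x'|\le2$. The Rayleigh quotient of $x'$ is therefore at least $(\Theta+c_0W^TW)[a]$, and the minimax principle gives the first assertion. For the last one, replace $M$ by $tM$ and use $\|I-tM\|\le1$ for $0\le t\le1$. ∎

Let $\mathcal E$ consist of $\theta_*/2$ and the eigenvalues of $T$ in $[\theta_*/2,1]$. It has at most $K+1$ elements.

We next bound the length of a trajectory independently of the gaps. The argument is of the type introduced by Łojasiewicz [9], with Temple's inequality [13] as the gradient inequality.

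**Lemma 3.2.** *If $V^0\in\mathcal R$, then $\sum_nw_n\le C$.*

*Proof.* Define a continuous increasing function $\psi$ on $[\theta_*/2,1]$ by

$$\psi'(\theta)=\big((\theta-e_-)(e_+-\theta)\big)^{-1/2}$$

between consecutive points $e_-<e_+$ of $\mathcal E$. Its total increase is at most $\pi K$.

Fix one step. For $0\le t\le c_0$, choose analytic orthonormal eigenpairs of $\Theta+tW^TW$. Their eigenvalues lie in $[\theta_*,1]$ by Lemma 3.1. For one such pair $(\theta,a)$ and $x=Xa$,

$$\frac{d\theta}{dt}=|Wa|^2,\qquad (T-\theta)x=Wa-tXW^TWa,\qquad (T-\theta)[x]=-t|Wa|^2.$$

Suppose $e_-<\theta<e_+$. As $(T-e_-)(T-e_+)\ge0$ and $\|W\|\le1$,

$$(\theta-e_-)(e_+-\theta)\le|(T-\theta)x|^2+(2\theta-e_--e_+)\,(T-\theta)[x]\le3|Wa|^2.$$

It follows that $d\psi(\theta)/dt\ge|Wa|/\sqrt3$ for almost every $t$. This includes constant branches, on which $Wa=0$.

Sum over the branches, integrate, and apply Lemma 3.1. The quantity $\operatorname{tr}\psi(\Theta)$ increases by at least $c_0w/\sqrt3$ in one step. Its total increase is at most $\pi sK$. ∎

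We now describe a step in local coordinates. Complete $X$ to an orthogonal frame $[X,X_\perp]$, and set $T_\perp=X_\perp^TTX_\perp$ and $M_\perp=X_\perp^TMX_\perp$. On $(N-s)\times s$ matrices define the symmetric operators

$$\mathcal HQ=T_\perp Q-Q\Theta,\qquad \mathcal GQ=M_\perp Q\Theta^{-1},\qquad S=\mathcal G^{1/2}\mathcal H\mathcal G^{1/2}.$$

On $\mathcal R$ we have $c\le\mathcal G\le C$.

**Lemma 3.3.** *On $\mathcal R$, $-\beta\le S\le Cf$. If $f>0$ and $w\le f/(2s)$, the largest eigenvalue of $S$ is at least $cf$. The spectrum of $S$ meets at most $C$ of the intervals $[-2^{-j},-2^{-j-1})$, $j\ge1$.*

*Proof.* Since $T_\perp\ge0$ and $M_\perp\le\beta$, we have $S\ge-\beta$. By Ostrowski's theorem, the ordered eigenvalues of $S$ are those of $\mathcal H$ multiplied by factors in $[c,C]$.

The largest eigenvalue of $\mathcal H$ is $\nu-\theta_s$, where $\nu=\|T_\perp\|$. Ky Fan's principle gives

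$$\theta_1+\dots+\theta_{s-1}+\nu\le\mu_1+\dots+\mu_s,$$

so $\nu-\theta_s\le f$. Comparing $T$ with $\Theta\oplus T_\perp$ gives $\mu_i\le\max(\theta_i,\nu)+w$. Thus $f\le s(\nu-\theta_s)_++sw$, which proves the second assertion.

All eigenvalues of $\mathcal H$ have the form $\nu'-\theta_i$, with $\nu'$ an eigenvalue of $T_\perp$. Those with $\nu'<\theta_*/2$ lie in $[-1,-\theta_*/2]$. By interlacing, each open interval between consecutive points of $\mathcal E$ contains at most $s$ eigenvalues of $T_\perp$. The remaining eigenvalues of $\mathcal H$ therefore take at most $C$ distinct values. Ostrowski's theorem now gives the last assertion. ∎

We describe a nearby subspace, real or complex, as the range of $X+X_\perp Q$, and use the coordinate $\xi=\mathcal G^{-1/2}Q$.

**Lemma 3.4.** *There is a constant $w_0>0$ with the following properties at every subspace in $\mathcal R$ with $w\le w_0$. In the coordinate $\xi$, the map $F$ is holomorphic for $|\xi|\le c$ and has the form*

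$$\xi\mapsto\xi+S\xi+O\big(|\xi|\,|S\xi|+w\big). \tag{3.4}$$

*Moreover, a frame can be chosen at the next iterate so that its operator $S_+$, and the derivative of $F$ between the two coordinate systems, satisfy*

$$F'=I+S_++O(w),\qquad S=U^TS_+U+O(w^2),\qquad U=I+O(w). \tag{3.5}$$

*Proof.* Work in the frame $[X,X_\perp]$ and write $W$ for $X_\perp^TW$. Set

$$Y=\begin{pmatrix}I\\Q\end{pmatrix},\qquad Y_\perp=\begin{pmatrix}-Q^T\\I\end{pmatrix},\qquad \mathcal N(Q)=Y_\perp^TTY=W+\mathcal HQ-QW^TQ.$$

The matrix $TY\Gamma(Y)-Y$ is annihilated by $Y^T$. It therefore equals $Y_\perp(I+QQ^T)^{-1}\mathcal N(Q)\Gamma(Y)$.

Let $Y_1=I+O(|\mathcal N(Q)|)$ be the upper block of $\Phi(Y)$. The new coordinate $\hat Q$ satisfies $(\hat Q-Q)Y_1=Y_\perp^T\Phi(Y)$, so

$$\hat Q=Q+Y_\perp^TMY_\perp(I+QQ^T)^{-1}\,\mathcal N(Q)\,\Gamma(Y)Y_1^{-1}.$$

For small $|Q|$ and $w$, the operator applied to $\mathcal N(Q)$ is holomorphic in $Q$ and equals $\mathcal G+O(|Q|+w)$. This gives (3.4). It also shows that the derivative at $Q=0$ is $I+\mathcal G\mathcal H+O(w)$.

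Let $d=\hat Q(0)=O(w)$, and take as the new frame

$$\begin{pmatrix}I&-d^T\\d&I\end{pmatrix}\begin{pmatrix}(I+d^Td)^{-1/2}&0\\0&(I+dd^T)^{-1/2}\end{pmatrix}.$$

The change of coordinates has derivative $I+O(w)$, and $\mathcal G_+=\mathcal G+O(w)$. The off-diagonal block of $T$ is $W$, so its diagonal blocks change only by $O(w^2)$. Thus $\mathcal H_+=\mathcal H+O(w^2)$, and (3.5) holds with $U=\mathcal G_+^{-1/2}\mathcal G^{1/2}$. ∎

The next lemma shows that stagnation produces expansion. It also limits how much the expanding direction can have been contracted earlier.

**Lemma 3.5.** *There are constants $\epsilon_0,\epsilon_1\in(0,1)$ with the following property. Let $V^0\in\mathcal R$ and $l\le m\le n$. Suppose that*

$$f_n>0,\qquad w_n\le\epsilon_0f_n,\qquad f_m\le(1+\epsilon_0)f_n,$$

*and that either $l=m$ or $f_l\le\epsilon_1$. Then*

$$\|(F^{n-l})'(V^l)\|\ge\exp\big(c_1(R_n-R_m)-CR_m-C\big) \tag{3.6}$$

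*for a constant $c_1>0$.*

*Proof.* By (3.3), $c_0w_k^2\le\max(\epsilon_1,s\epsilon_0)$ for $l\le k<n$. We may therefore make all these $w_k$ as small as needed and use the frames of Lemma 3.4.

Let $y_n$ be a unit eigenvector for the largest eigenvalue of $S_n$. Define, backwards in time,

$$y_k=F'(V^k)^Ty_{k+1},\qquad q_k=S_k[y_k]/|y_k|^2.$$

Put $c_2=\frac12\min(1,2-\beta)$. We claim that $q_{k+1}\ge-c_2$ implies

$$|y_k|\ge(1+q_{k+1}-Cw_k)|y_{k+1}|,\qquad q_k\ge q_{k+1}-C\big(|q_{k+1}|w_k+w_k^2\big). \tag{3.7}$$

To prove this, normalize $|y_{k+1}|=1$ and write $q=q_{k+1}$ and $r=(S_{k+1}-q)y_{k+1}$. By (3.5), $y_k\cdot y_{k+1}=1+q+O(w_k)$. This gives the first inequality, and $c\le|y_k|\le C$.

Also $Uy_k=(1+q)y_{k+1}+r+e$ with $|e|\le Cw_k$. Since $S_{k+1}\ge-\beta$,

$$\begin{aligned}(S_{k+1}-q)[Uy_k]&\ge2(1+q)\,r\cdot(r+e)-(\beta+q)|r+e|^2\\&\ge(2-\beta+q)|r|^2-C|r|w_k-Cw_k^2\ \ge\ -Cw_k^2.\end{aligned}$$

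The last two relations in (3.5) now give the second inequality in (3.7).

By Lemma 3.3, $q_n\ge cf_n$. By Lemma 3.2, the products $\prod(1\pm Cw_k)$ are bounded above and below by positive constants. Backward induction in (3.7), together with (3.3), gives

$$q_k\ge cf_n-C(f_m-f_n)\ge c'f_n\qquad(m\le k\le n),$$

provided that $\epsilon_0$ is small enough.

For $l\le k<m$, the negative parts satisfy $q_k^-\le(1+Cw_k)q_{k+1}^-+Cw_k^2$. Hence

$$q_k^-\le C\sum_{j\ge k}w_j^2\le Cf_k.$$

This is at most $c_2$ for small $\epsilon_1$, so the induction continues down to $l$.

Finally, multiply the first inequalities in (3.7). Using $\sum w_k\le C$, and $f_k\le2f_n$ for $m\le k\le n$, we obtain (3.6). ∎

The last lemma of this section controls complex perturbations over time intervals of any length.

**Lemma 3.6.** *There is a constant $C_0$ such that the following holds for every $b\ge1$, with $\rho=e^{-C_0b}$. If $V^n\in\mathcal R$, $\tau\ge0$ and*

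$$\sum_{k=n}^{n+\tau-1}f_k\le b,\qquad\sum_{k=n}^{n+\tau-1}w_k\le\rho, \tag{3.8}$$

*then $F^j$, $0\le j\le\tau+1$, is holomorphic and bounded by $C$ on the complex $\rho$-neighborhood of $V^n$. Here $C$ is independent of $b$ and $\tau$.*

*Proof.* The case $\tau=0$ was noted after (3.2). Otherwise, choose the index $k$ in the sums which minimizes $f_k/b+w_k/\rho$. Then $\tau f_k\le2b$ and $\tau w_k\le2\rho$. We use the coordinate $\xi$ at $V^k$ throughout. The neighborhood in question has $|\xi|\le C\rho$.

Divide the spectrum of $S=S_k$ among the sets $[-\beta,-1/2)$, $[0,\infty)$, and the dyadic intervals of Lemma 3.3. There are at most $C$ nonzero spectral projectors $\Pi_j$. Hence $|\xi|_*=\sum_j|\Pi_j\xi|$ is uniformly equivalent to $|\xi|$.

On each negative part,

$$|(I+S)\Pi_j\xi|\le|\Pi_j\xi|-c|S\Pi_j\xi|.$$

On the nonnegative part, $S\le Cf_k$. By (3.4), the image $\hat\xi$ of $\xi$ satisfies

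$$|\hat\xi|_*\le(1+Cf_k)|\xi|_*-c|S\xi|+C|\xi|\,|S\xi|+Cw_k\le(1+Cf_k)|\xi|_*+Cw_k,$$

as long as $|\xi|$ is below a fixed small constant.

For $\tau$ steps we thus have $|\xi|\le Ce^{Cb}\rho$, which stays below that constant if $C_0$ is large. One more step is allowed because $F$ is holomorphic and bounded near $\mathcal R$. ∎

## 4. Convergence analysis.

The matrix in (2.2) has full rank almost surely. Let $J_n$ be the derivative of the map $\Omega\mapsto V^n$. We first bound it from above.

**Lemma 4.1.** *For every $\eta>0$ there is a constant $C_\eta$, depending only on $\eta$ and (2.4), such that with probability at least $1-p/3$, $V^0\in\mathcal R$ implies*

$$\|J_n\|\le C_\eta\exp(2L+2\eta R_n)\quad\text{for all }n. \tag{4.1}$$

*Proof.* Vary one entry of $\Omega$ and fix the others. Only one column in (2.2) changes, and it moves along a line. For almost all values of the fixed entries, $V^0$ is either constant or has the form

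$$U_0\oplus\operatorname{span}\{u_1\cos\varphi+u_2\sin\varphi\}.$$

Here $u_1,u_2$ are orthonormal and orthogonal to $U_0$. The angle $\varphi$ is a monotone function of the entry, ranging over an interval of length at most $\pi$.

Let $P_n(\varphi)$ be the projector onto $V^n$. We shall show that, for $r\ge1$,

$$\int_{\{V^0\in\mathcal R\}}\ \sup_{n:\,R_n(\varphi)\le r}|P_n'(\varph i)|\,d\varphi\le C_\eta e^{\eta r}. \tag{4.2}$$

Fix $b\ge1$ and the corresponding $\rho$ from Lemma 3.6. An *arc* is a triple $(n,I,\mathcal A)$ with the following properties:

- $I$ is an interval, and $\mathcal A\subset I$ is a nonempty set of parameters with $V^0\in\mathcal R$.
- $P_n$ extends holomorphically to the disc $D_I$ concentric with $I$ and of radius $|I|$.
- Any two values of $P_n$ on $D_I$ differ by at most $\rho$.

At time zero, $C/\rho$ arcs cover the parameters with $V^0\in\mathcal R$.

Consider an arc. Let $\tau$ be the supremum, over $\varphi\in\mathcal A$, of the integers for which (3.8) holds along the trajectory with parameter $\varphi$. By Lemma 3.6, $P_k$ is holomorphic and bounded by $C$ on $D_I$ for $n\le k\le n+\tau+1$. Cauchy's estimate gives

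$$\int_I\ \sup_{n\le k\le n+\tau}|P_k'(\varphi)|\,d\varphi\le C. \tag{4.3}$$

If $\tau=\infty$, this accounts for all later times.

Otherwise, we cover $\mathcal A$ by arcs at time $n+\tau+1$, which we call successors. Let $\mathcal A_1$ be the part of $\mathcal A$ where $\sum_{k=n}^{n+\tau}w_k>\rho$, and let $\mathcal A_2$ be the rest. By the choice of $\tau$, we have $\sum_{k=n}^{n+\tau}f_k>b$ on $\mathcal A_2$.

Dividing $I$ into $C/\rho$ equal parts gives successors covering $\mathcal A_1$.

Far fewer successors are needed for $\mathcal A_2$. Rescale $I$ to $[-1,1]$ and put $h=P_{n+\tau+1}-P_n(0)$. Then $|h|\le C$ on the disc of radius two, and $|h|\le C\rho$ on $\mathcal A_2$. For an integer $d$ with $2\le d\le Cb$, the Taylor polynomial $h_d$ approximates $h$ to within $\rho$ on the disc of radius $3/2$.

Hence $\mathcal A_2$ lies in a set $\{|h_d|\le C\rho\}\cap[-1,1]$. Since $|h_d|^2$ is a real polynomial of degree at most $2d$ on this interval, the set is a union of at most $d+1$ intervals. We discard any that are single points.

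Let $I'$ be one of them. By Bernstein's inequality for polynomials on ellipses, $|h_d|\le C\rho$, and so $|h|\le C\rho$, within complex distance $|I'|/d^2$ of $I'$. Cauchy's estimate shows that $Cd^2$ equal parts of $I'$ satisfy the conditions for an arc. Thus $Cb^3$ successors cover $\mathcal A_2$ up to a null set.

By Lemma 3.2, a chain of successive arcs contains at most $C/\rho$ successors of the first kind. If its last arc contains a parameter with $R_n\le r$, it contains at most $r/b$ of the second kind. Counting also the possible orders of the two kinds, the number of such arcs is at most

$$(C/\rho)^{C/\rho}\,(Cb^3)^{r/b}.$$

Choose $b$ so that $b^{-1}\log(Cb^3)\le\eta$. Summing (4.3) proves (4.2).

The integral (4.2) is unchanged when $\varphi$ is replaced by the entry of $\Omega$. The density of that entry is at most one. Summing over all entries gives

$$\mathbb E\Big[\mathbf 1_{\{V^0\in\mathcal R\}}\sup_{n:\,R_n\le r}\|J_n\|\Big]\le NsC_\eta e^{\eta r}.$$

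Apply Markov's inequality with threshold $C_\eta(N/p)e^{2\eta r}$, enlarging $C_\eta$, and take a union bound over $r=1,2,\dots$. This proves (4.1). ∎

To use Lemma 3.5, we also need a lower bound for the derivative at the time $l$. The derivative of a large step can be singular even when $\beta<1$. We detect this with a scalar function which cannot vanish to high order.

Assume $\beta<1$, and write

$$\Phi'(Y)=\mathcal L+\mathcal U\mathcal V,$$

where

$$\mathcal LQ=(I-M)Q+MTQ\,\Gamma(Y),\qquad \mathcal Ua=MTYa,\qquad \mathcal V=\Gamma'(Y).$$

Here $Q$ is an $N\times s$ matrix and $a$ is an $s\times s$ matrix. Define

$$\Delta(Y)=\frac{\det\Phi'(Y)}{\det\mathcal L}=\det(I+\mathcal V\mathcal L^{-1}\mathcal U). \tag{4.31}$$

The last determinant has order $s^2$. The function $\Delta$ depends only on the range of $Y$.

At an orthonormal $Y$, the operator $M^{-1}\mathcal L$ is symmetric and at least $\beta^{-1}-1$. Consequently $\Delta$ is defined at every real $Y$ of full rank. It is holomorphic and bounded by $C$ on a complex neighborhood, of fixed radius, of the orthonormal matrices with range in $\mathcal R$.

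For an elementary $N\times N$ matrix $E$, define $\partial_Eh(Y)=h'(Y)[EY]$. This operation takes functions of the range of $Y$ to functions of the range of $Y$. Let $\mathcal D_j$ be the set of functions obtained from $\Delta$ by at most $j$ such operations.

**Lemma 4.2.** *Assume $\beta<1$. There is an integer $k\le C$ such that, on $\mathcal R$,*

$$\sigma_{\min}(F')\ge c|\Delta|,\qquad\max_{h\in\mathcal D_k}|h|\ge cN^{-k}. \tag{4.4}$$

*There is also a constant $w_1>0$ such that $\sigma_{\min}(F')\ge c$ wherever $w\le w_1$ on $\mathcal R$.*

*Proof.* The last assertion follows from (3.5) and $S_+\ge-\beta$.

At an orthonormal $X$, the derivative $\Phi'(X)$ sends $Xa$ to $\Phi(X)a$ and induces $F'$ on the quotient by these directions. By (3.2), the norms of $(\Phi')^{-1}$ and $(F')^{-1}$ are comparable.

Put $\mathcal Z=I+\mathcal V\mathcal L^{-1}\mathcal U$. We have the identities

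$$(\Phi')^{-1}=\mathcal L^{-1}-\mathcal L^{-1}\mathcal U\mathcal Z^{-1}\mathcal V\mathcal L^{-1},\qquad \mathcal Z^{-1}=I-\mathcal V(\Phi')^{-1}\mathcal U.$$

The first gives the first inequality in (4.4). The second shows that $|\Delta|\ge c$ wherever $w\le w_1$.

Now let $Y_0=X$ and $Y_{i+1}=\Phi(Y_i)$. By (3.3), some $Y_j$ with $j\le C$ has $w\le w_1$. If $j=0$, we are done. Otherwise consider

$$u(\zeta)=\Delta(Y(\zeta)),\qquad Y(\zeta)=X+\sum_{i=1}^j\zeta_i(Y_i-Y_{i-1}),\qquad\zeta\in\mathbb C^j.$$

Join $0$ to $(1,\dots,1)$ by increasing the coordinates one at a time. By Lemma 3.1 and (3.2), the matrices $Y(\zeta)$ on this path have range in $\mathcal R$ and singular values in $[c,C]$. Thus $u$ is holomorphic and bounded by $C$ on a fixed connected neighborhood of the path, and $|u(1,\dots,1)|\ge c$.

By Montel's theorem, the functions with these properties form a compact family. None of them vanishes identically. Hence there are uniform $k$ and $c>0$ such that some derivative of $u$ at zero, of order at most $k$, has modulus at least $c$.

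Near zero, $Y(\zeta)=e^{E(\zeta)}X$, where

$$E(\zeta)=\log\big(I+(Y(\zeta)-X)X^T\big)$$

is holomorphic and bounded in the Frobenius norm. The Taylor term of degree $i$ of $E\mapsto\Delta(e^EX)$ is at most $(N|E|)^i\max_{h\in\mathcal D_i}|h(X)|$ in modulus. The second inequality in (4.4) follows. ∎

Let $\sigma_n$ be the smaller of one and the least singular value of $J_n$, regarded as a map onto the tangent space at $V^n$.

**Lemma 4.3.** *With probability at least $1-p/3$, we have $\sigma_0\ge e^{-CL}$. If $\beta<1$, then with probability at least $1-2p/3$, $V^0\in\mathcal R$ implies*

$$\sigma_n\ge e^{-C(n+L)}\quad\text{for all }n. \tag{4.6}$$

*Proof.* With $X_0=\bar X+Z\Omega$, the derivative $J_0$ is represented by

$$\dot\Omega\mapsto X_\perp^TZ\dot\Omega\,(X_0^TX_0)^{-1/2}.$$

Its least singular value is at least $(\|Z^{-1}\|\,\|X_0\|)^{-1}$. The first assertion follows because $|\Omega|^2\le3Ns/p$ with probability at least $1-p/3$.

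For the second assertion, put

$$a_n=n+L+C_1,\qquad u_n=\exp(-e^{a_n}),$$

where the constant $C_1$ will be chosen at the end.

Every $h\in\mathcal D_k$ is bounded by $C$ on $\mathcal R$. By (4.31), it is a rational function of $Y$ of degree at most $CN$. After its scalar denominator is cleared, $\Phi$ is a polynomial map of degree at most $2s+1$. Thus, as a function of one entry $t$ of $\Omega$, $h(V^n)$ is rational of degree at most $CN(2s+1)^n$.

A nonconstant rational function takes each value at most as many times as its degree. Therefore

$$\int_{\{V^0\in\mathcal R\}}\frac{|\partial_th(V^n)|}{|h(V^n)|+u_n}\,dt\le CN(2s+1)^n\log(1+C/u_n)\le e^{Ca_n}.$$

There are $Ns$ entries and at most $CN^{2k}$ functions $h$. Markov's inequality and a union bound show that, with probability at least $1-p/3$, $V^0\in\mathcal R$ implies

$$\sigma_n|\nabla h(V^n)|\le|\nabla_\Omega h(V^n)|\le e^{Ca_n}\big(|h(V^n)|+u_n\big)$$

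for all $n$ and all $h\in\mathcal D_k$.

Since $|\partial_Eh|\le C|\nabla h|$, we can apply this inequality $k$ times. Together with (4.4), it gives

$$|\Delta(V^n)|+u_n\ge\big(\sigma_ne^{-Ca_n}\big)^k. \tag{4.7}$$

By Lemma 3.2, at most $C$ steps have $w_n>w_1$. We show by induction that $\sigma_n\ge e^{-A_ja_n}$ if $j$ such steps precede time $n$. Here $A_0\le A_1\le\dots$ are constants independent of $C_1$.

For $A_0$ large, the bound holds at $n=0$. It persists through a step with $w_n\le w_1$, because then $\sigma_{n+1}\ge c\sigma_n$. At any other step, (4.4) and (4.7) give

$$\sigma_{n+1}\ge c\sigma_n\big(e^{-k(A_j+C)a_n}-u_n\big).$$

If $u_n$ is at most half of the first term in the parentheses, we can take $A_{j+1}=(k+1)A_j+C$. Only boundedly many values of $j$ occur, so a sufficiently large $C_1$ ensures this for all $n$. This proves (4.6). ∎

*Proof of Theorem 2.1.* Take $\eta=c_1/4$, with $c_1$ from Lemma 3.5. The conclusions of Lemmas 4.1 and 4.3 hold together with probability at least $1-p$. Assume that they hold and that $V^0\in\mathcal R$. We take $c=\epsilon_1$ in condition (b).

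Call a time $n$ *slow* if $f_n>0$ and $w_n\le\epsilon_0f_n/(4s)$. By Lemma 3.2,

$$\sum_{n\text{ not slow}}f_n\le C. \tag{4.8}$$

Each $\theta_i$ lies within $w$ of an eigenvalue of $T$, and hence within $w$ of $\mathcal E$. Thus $f_n$ lies within $sw_n$ of one of the at most $(K+1)^s$ numbers

$$\sum_{i=1}^s(\mu_i-e_i),\qquad e_i\in\mathcal E.$$

Assign one such number to every slow time. This divides the slow times into at most $(K+1)^s$ classes.

Let $m$ be the first time in a class, and let $n$ be any time in the same class. Then $f_m-f_n\le\epsilon_0(f_m+f_n)/4$, so $f_m\le(1+\epsilon_0)f_n$.

We choose $l$ for Lemma 3.5 as follows. In case (b), take $l=0$. In case (a), take the smaller of $m$ and the first time at which $f\le\epsilon_1$, so that $l\le R_m/\epsilon_1$. In either case, Lemma 4.3 gives $\sigma_l\ge e^{-C(R_m+L)}$.

Since $\|J_n\|\ge\|(F^{n-l})'(V^l)\|\,\sigma_l$, the estimates (3.6) and (4.1) yield

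$$c_1(R_n-R_m)-C(R_m+L)\le\log\|J_n\|\le\frac{c_1}{2}R_n+CL.$$

As $f_n\le s$, it follows that

$$R_{n+1}\le C(R_m+L)\qquad\text{for every time }n\text{ in the class}. \tag{4.9}$$

Order the classes by their first times $m_1<m_2<\cdots$. By (4.8), $R_{m_1}\le C$. All slow times before $m_{j+1}$ belong to the first $j$ classes, so (4.8) and (4.9) give

$$R_{m_{j+1}}\le C(R_{m_j}+L).$$

There are at most $(K+1)^s$ classes. Applying (4.8) and (4.9) once more, we obtain $\sum_nf_n\le CL$.

Finally, $E_n\le f_n/\theta_*$, and $E_n$ is nonincreasing by Lemma 3.1. This proves (2.5). ∎

*Proof of Corollary 2.1.* Put $d=\mu_s-\mu_{s+1}$, so that $\theta_*g\le d\le g$. By (2.5), there is an index $n_1\le CL/g$ such that $f_n\le d/4$ for $n\ge n_1$.

Ky Fan's principle gives $\nu\le\mu_{s+1}+f$, and $\theta_s\ge\mu_s-f$. For $n\ge n_1$, the spectra of $\Theta$ and $T_\perp$ are therefore separated by at least $d/2$.

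The quadratic residual bound of Mathias [10] states that, if the spectra of the diagonal blocks of a symmetric matrix are separated by $d'$, deleting the off-diagonal block $W$ moves each ordered eigenvalue by at most $\|W\|^2/d'$. Hence $f_n\le2sw_n^2/d$. By (3.3),

$$f_{n+1}\le(1-cg)f_n\qquad(n\ge n_1).$$

Let $V_s=\operatorname{span}\{v_1,\dots,v_s\}$, and let $t_n$ be the squared tangent of the largest angle between $V^n$ and $V_s$. Expansion in the eigenbasis shows that $f_n$ is at least $d$ times the sum of the squared sines of the principal angles. Thus $t_n\le2f_n/d$ for $n\ge n_1$. We can therefore choose $n_0$, of the size stated in the corollary, so that

$$\sum_{n\ge n_0}t_n\le\frac d{3s}. \tag{4.12}$$

For $n\ge n_0$, there is a unique $e_i^n\in V_s^\perp$ with $x=v_i+e_i^n\in V^n$. Let $D=\mu_i-T$ on $V_s^\perp$, so that $d\le D\le1$. By (3.1), $V^{n+1}$ contains

$$Tx-(I-M)(I-P_n)Tx=\mu_iv_i+Te_i^n+(I-M)(I-P_n)De_i^n.$$

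Let $\Pi$ be the projector onto $V_s^\perp$ along $V^{n+1}$. Its norm is $(1+t_{n+1})^{1/2}$, and $\Pi v_i=-e_i^{n+1}$. Applying $\Pi$ gives

$$\mu_ie_i^{n+1}=Te_i^n+\Xi De_i^n,\qquad\|\Xi\|\le\gamma':=\gamma(1+t_{n+1}/2),$$

where $\Xi=\Pi(I-M)(I-P_n)$ acts on $V_s^\perp$.

We use the norm $|D^{1/2}\cdot|$, as in [3, Lemma 4.1]. On $V_s^\perp$, the Cauchy–Schwarz inequality gives

$$\|T+D^{1/2}\Xi D^{1/2}\|\le\|T+\gamma'D\|\le\mu_i\delta_i(1+t_{n+1}/2).$$

Iterating and using (4.12), we find

$$|e_i^n|^2\le\frac{3t_{n_0}}{d}\,\delta_i^{2(n-n_0)}\le\frac1s\,\delta_i^{2(n-n_0)}.$$

This proves the first estimate in (2.6).

For the second, note that $\delta_j\le\delta_i$ for $j\le i$. On the span of the vectors $v_j+e_j^n$, $j\le i$, the Rayleigh quotient of $T$ is therefore at least $\mu_i/(1+\delta_i^{2(n-n_0)})$. The minimax principle completes the proof. ∎

## 5. Examples.

We first show how to produce random subspaces with bounded Ritz values using only the preconditioner. Let $G$ consist of $s$ independent standard Gaussian vectors in $(V,(\cdot,\cdot))$, and take

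$$V^0=\operatorname{range}(B^mG),\qquad m\ge1. \tag{5.1}$$

With $\kappa=\beta/\alpha$, this start has the form (2.2) with $\chi\le(\kappa\lambda_N/\lambda_1)^{m+1/2}$.

**Proposition 5.1.** *Each of the following holds with probability at least $1-p$.*

*(i) If $\sum_j(\lambda_1/\lambda_j)^{2m-1}\le S_0$, then $\lambda_s^0/\lambda_1$ is at most a number depending only on $s,m,p,\kappa,S_0$ and $\lambda_s/\lambda_1$.*

*(ii) For any $A$, if $m\ge C\log(N/p)$ with a suitable absolute constant $C$, then $\lambda_s^0\le2\kappa\lambda_s$.*

*Proof.* By (1.1), $\alpha B^{-1}\le A\le\beta B^{-1}$. The eigenvalues $b_j$ of $B^{-1}$ therefore satisfy $\lambda_j/\beta\le b_j\le\lambda_j/\alpha$. Write $G$ in the corresponding eigenbasis. Let $G_j$ be its rows and $G'$ its upper $s\times s$ block.

For a unit vector $a$, the vector $x=B^mGa$ satisfies, for every $t\ge0$,

$$(x,x)\ge b_s^{-2m}\sigma_{\min}(G')^2,\qquad (Ax,x)\le\beta t\,(x,x)+\beta\sum_{b_j>t}b_j^{1-2m}|G_j|^2.$$

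The distance of each row of $G'$ from the span of the others is the modulus of a standard Gaussian. Hence $\sigma_{\min}(G')\ge p/(2s^{3/2})$ with probability at least $1-p/2$. Markov's inequality for the last sum then gives, with probability at least $1-p$,

$$\lambda_s^0\le\beta t+8\beta s^4p^{-3}\,b_s^{2m}\sum_{b_j>t}b_j^{1-2m}.$$

Take $t=0$ for (i), and $t=3b_s/2$ for (ii). ∎

Consider conforming finite element discretizations of a fixed coercive, symmetric, second order elliptic problem on a bounded domain in two or three dimensions. Assume quasi-uniform meshes of size $h$, and a preconditioner satisfying (1.1) with $\alpha$ and $\beta<1$ independent of $h$.

The discrete eigenvalues dominate the continuous ones, which grow at least like $j^{2/3}$. Proposition 5.1(i) thus applies with $m=2$. For fixed $s$ and $p$, both $\Lambda/\lambda_1$ and $K$ are bounded independently of $h$. With probability at least $1-2p$,

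$$E_n\le\frac{C\log(1/h)}{n+1}\qquad\text{for all }n,$$

for all sufficiently small $h$, with $C$ independent of $h$. No separation of the discrete eigenvalues is required. This includes the clusters which arise when a multiple eigenvalue is split by discretization.

We finish by showing that the order of (2.5) cannot be improved under the hypotheses of Theorem 2.1. Take $s=1$, $B=\frac12A^{-1}$ and

$$\lambda_1=1,\qquad\lambda_2=\dots=\lambda_N=1+\epsilon,\qquad0<\epsilon\le1.$$

We may use $\Lambda=2$ and $K=2$. For a standard Gaussian starting vector, $\chi\le\sqrt2$. With probability at least $1/2$, the squared tangent of its angle with $v_1$ is at least $cN$.

A step multiplies the $j$th coordinate by $(1+\lambda_1^n/\lambda_j)/2$. It therefore reduces this tangent by a factor of at most $1+\epsilon$. For large $N$, it follows that $E_n\ge\epsilon/2$ during at least $c\,\epsilon^{-1}\log N$ steps, and

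$$\sum_nE_n\ge c\log N.$$

Thus the logarithm in (2.5) is necessary. Since $\epsilon$ is arbitrary, the decay $1/n$ is also the best possible in a bound that is uniform in the gaps.

## References

1. F. Alimisis, D. Kressner, N. Shao and B. Vandereycken, *A preconditioned inverse iteration with an improved convergence guarantee*, arXiv:2412.14665 (2024).
2. F. Alimisis and B. Vandereycken, *Geodesic convexity of the symmetric eigenvalue problem and convergence of Riemannian steepest descent*, arXiv:2209.03480 (2022).
3. J. H. Bramble, A. V. Knyazev and J. E. Pasciak, *A subspace preconditioning algorithm for eigenvector/eigenvalue computation*, Adv. Comput. Math. **6** (1996), 159–189.
4. S. S. Du, C. Jin, J. D. Lee, M. I. Jordan, B. Póczos and A. Singh, *Gradient descent can take exponential time to escape saddle points*, arXiv:1705.10412 (2017).
5. R. A. Horn and C. R. Johnson, *Matrix Analysis*, 2nd ed., Cambridge University Press, 2013.
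6. C. Jin, R. Ge, P. Netrapalli, S. M. Kakade and M. I. Jordan, *How to escape saddle points efficiently*, arXiv:1703.00887 (2017).
7. A. V. Knyazev and K. Neymeyr, *A geometric theory for preconditioned inverse iteration III: A short and sharp convergence estimate for generalized eigenvalue problems*, Linear Algebra Appl. **358** (2003), 95–114.
8. J. D. Lee, I. Panageas, G. Piliouras, M. Simchowitz, M. I. Jordan and B. Recht, *First-order methods almost always avoid saddle points*, arXiv:1710.07406 (2017).
9. S. Łojasiewicz, *Sur les trajectoires du gradient d'une fonction analytique*, Seminari di Geometria 1982–1983, Università di Bologna, 1984, 115–117.
10. R. Mathias, *Quadratic residual bounds for the Hermitian eigenvalue problem*, SIAM J. Matrix Anal. Appl. **19** (1998), 541–550.
11. K. Neymeyr, *A geometric theory for preconditioned inverse iteration applied to a subspace*, Math. Comp. **71** (2002), 197–216.
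12. E. Ovtchinnikov, *Cluster robustness of preconditioned gradient subspace iteration eigensolvers*, Linear Algebra Appl. **415** (2006), 140–166.
13. B. N. Parlett, *The Symmetric Eigenvalue Problem*, Prentice-Hall, 1980.
14. Y. Yomdin, *Volume growth and entropy*, Israel J. Math. **57** (1987), 285–300.
15. M. Zhou and K. Neymeyr, *Cluster robust estimates for block gradient-type eigensolvers*, Math. Comp. **88** (2019), 2737–2765.
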